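# Polynomial learning of regular tree languages from two samples: Identification without a processing order

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-merging learners identify a regular language from a positive and a negative sample if the data describe each state by its first representative in an order fixed by the learner. We ask whether such an order is needed, and show that it is not. A single deterministic polynomial algorithm identifies the target from all samples that contain an observation table for it, whichever trees label the rows and whatever other examples are present. It handles strings and trees of any dimension and rank, and it finds its merges by evaluating the Lovász theta function. Finding the table itself is NP-hard, even for binary strings and a known target. Moreover, every learner with the same guarantees can tell graphs with a $k$-clique from $(k-1)$-colourable graphs.

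**Keywords:** Regular inference, characteristic samples, state merging, observation tables, Lovász theta function

## 1 Introduction

### 1.1 Learning from two samples

Finding a smallest deterministic automaton consistent with given examples is NP-hard [2]. The classical response is to demand success only if the data include a *characteristic set*. For the algorithm RPNI [3] and its version for trees [4], such a set provides a representative for each state, the one-symbol extensions of the representatives, and examples that tell them apart. The representatives must be the least ones in a fixed order. Other merging strategies come with characteristic sets of their own [5]. More recent constructions use least access strings [6], or simulate a query learner that always receives the smallest counterexample [7].

Kasprzik's meta-algorithm GENMULTI [1] places this setting beside those with queries, and the comparison reveals an asymmetry. Her notions of a representative and a separative sample refer only to states and transitions, and a representative sample suffices when membership queries are allowed. For two samples, however, her main theorem needs an extra condition that ties the data to the order in which candidates are processed. A state with a needlessly large representative may otherwise be handled too late [1, Section 3.6].

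### 1.2 Why drop the order?

We ask whether the order is a requirement of polynomial learning or only of these learners. Suppose that the data contain a complete observation table for the target, but we are not told which trees label its rows. This is what remains of a run of $L^*$ [8] with arbitrary counterexamples, or of a W-method test suite [9], once the examples have been shuffled and mixed with others. Such data determine the target (see [10] for the link between testing and inference). Can it be computed?

The obvious plan is to look for the rows. Inference can be viewed as colouring a graph of conflicts [11], and the representatives form a maximum clique in that graph. The closest earlier work uses cliques in just this way. Simão and Petrenko [12] prove a test suite complete by starting from a clique and propagating identifications. Heule and Verwer [13] and Laumen, Snel and Vaandrager [14] use a clique to guide a SAT or SMT solver. These methods involve a clique search or a solver and have no polynomial bound. Polynomial algorithms are known under certain completeness conditions on the sample [15–17] (see [18] for an overview), but we know of none for tables with unknown rows.

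### 1.3 Content of this work

We give a polynomial learner, ANYORDER, for all data containing such a table, and more generally for all data on which state merging never faces a choice once the right representatives are known (Theorem 1). On arbitrary data it either resigns or returns a smallest automaton that fits them.

The learner does not find the representatives, and it cannot unless P = NP (Theorem 2). In [1] the table serves both to compute the result and to document the computation. Without the order, the first task stays polynomial and the second becomes intractable. Theorem 3 shows that the graph problem solved by our only nontrivial subroutine is inherent in the task. The construction behind Theorems 2 and 3 is given in the Appendix.

## 2 Preliminaries

We mostly follow the notation of [1]. Let $\Sigma$ be a finite $d$-dimensional alphabet. A tree is a term $f[s_1,\dots,s_k]$, where $k\ge0$ is the rank of $f$. The arrangement of the direct subtrees is determined by $f$, so we omit it. We assume no bound on $d$ or on the ranks. $Subt(X)$ is the set of subtrees of members of $X$. A context $e$ is a tree with one hole $\square$, and $e[\![s]\!]$ is the result of filling the hole with $s$. Strings are non-branching trees over a special leaf, so that subtrees are prefixes and contexts are suffixes.

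A deterministic finite-state tree automaton (DFTA) $\mathcal A=\langle\Sigma,Q,F,\delta\rangle$ has transitions $f(q_1,\dots,q_k)\to q$, at most one for each left-hand side. We write $\delta^*(s)$ for the state reached on $s$, if there is one. For a regular language $L$, the total minimal DFTA is $\mathcal A_L^\bullet$, and $\mathcal A_L^\circ$ is obtained from it by removing the failure state, if any.

**Definition 1.** *A* data set *$D=\langle V,X_+,X_-\rangle$ consists of disjoint finite sets of trees $X_+,X_-$ and a non-empty set $V$ of candidates, which is either $V^\circ=Subt(X_+)$ or $V^\bullet=Subt(X_+\cup X_-)$. A DFTA* fits *$D$ if it reaches a state on every tree of $V$, accepts all of $X_+$, and accepts nothing in $X_-$. Two trees $u,v$ are* obviously different (OD) *if for some context $e$ one of $e[\![u]\!],e[\![v]\!]$ is in $X_+$ and the other is in $X_-$.*

We use $V^\circ$ to learn $\mathcal A_L^\circ$ and $V^\bullet$ to learn $\mathcal A_L^\bullet$. All results hold for both choices. Let $m$ be the total number of nodes in the trees of $X_+\cup X_-$, so that $|V|\le m$.

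**Definition 2.** *$D$ is* tabular *for a DFTA $\mathcal A$ if $\mathcal A$ fits $D$ and there are trees $r_q\in V$ with $\delta^*(r_q)=q$, one for each $q\in Q$, such that:*

- *(T1) $r_p$ and $r_q$ are OD whenever $p\neq q$.*
- *(T2) For each transition $f(q_1,\dots,q_k)\to q$, the tree $f[r_{q_1},\dots,r_{q_k}]$ is in $V$ and is OD from every $r_p$ with $p\ne q$.*
- *(T3) Each accepting state is reached on some tree of $X_+$.*

In essence these are conditions (a) and (b) of [1, Section 3.6] with the minimality of the representatives deleted. The $r_q$ need not even form a subtree-closed set.

We say that the samples *contain a complete table* for $L$ if there are a set $R$ with one tree for each state of $\mathcal A_L^\bullet$ and a set $E\ni\square$ of contexts distinguishing all these states, such that $e[\![s]\!]$ occurs with its correct label whenever $e\in E$ and $s$ is in $R$ or of the form $f[r_1,\dots,r_k]$ with all $r_i\in R$. If all examples are correctly labelled, the data set with $V^\bullet$ is then tabular for $\mathcal A_L^\bullet$.

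One feature of (T2) cannot be given up: the arguments of each transition are the representatives themselves.

*Example 1.* Label the strings over $\{a,b\}$ of length 0, 2 or 4 as positive if they contain an even number of $a$'s, and as negative otherwise. Counting $b$'s gives the same labels, so two different two-state automata fit. For both of them the samples are representative and separative in the sense of [1], and the representatives $\varepsilon$ and $ab$ are OD. In both, every transition is the last step of some example, and that example is OD from the representative of the other state. Still, the data do not determine the target.

It is convenient to describe state merging by congruences. A *congruence* is an equivalence relation $\pi$ on $V$ that relates $f[u_1,\dots,u_k]\in V$ to $f[v_1,\dots,v_k]\in V$ whenever it relates each $u_i$ to $v_i$. The identity $id$ is a congruence. So is $\ker\mathcal A=\{(u,v)\in V^2\mid\delta^*(u)=\delta^*(v)\}$ if $\mathcal A$ fits $D$. Let $\pi+uv$ be the least congruence containing $\pi$ and $(u,v)$. It is computed by uniting classes until the defining condition holds, which is the role of RECMERGE in [1].

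The *quotient* $D/\pi$ has the classes $[v]$ of $\pi$ as states and a transition $f([u_1],\dots,[u_k])\to[u]$ for each $u=f[u_1,\dots,u_k]\in V$. Its accepting states are the classes that meet $X_+$. It is a DFTA and reaches $[v]$ on $v$. We call $\pi$ *admissible* if $D/\pi$ fits $D$, that is, if it accepts no tree of $X_-$. The identity is admissible because $D/id$ accepts exactly $X_+$.

**Lemma 1.** *Let $\mathcal A$ fit $D$ and let $\pi\subseteq\ker\mathcal A$ be a congruence. Then $[v]\mapsto\delta^*(v)$ maps the transitions and accepting states of $D/\pi$ to transitions and accepting states of $\mathcal A$, and $\pi$ is admissible. In particular, every congruence contained in an admissible one is admissible.*

*Proof.* The transition contributed by $u\in V$ is mapped to the one that $\mathcal A$ applies at the root of $u$. An accepting class contains a tree of $X_+$, which $\mathcal A$ accepts. Thus accepting runs are mapped to accepting runs, and $D/\pi$ accepts nothing in $X_-$. For the last claim take $\mathcal A=D/\pi'$ with $\pi'$ admissible, and note that $\ker\mathcal A=\pi'$. □

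**Definition 3.** *For admissible $\pi$, the* conflict graph *$G_\pi$ has the classes of $\pi$ as vertices, with $[u]$ adjacent to $[v]$ if $\pi+uv$ is not admissible. A* frame *is a subset of $V$ that forms a clique in $G_{id}$.*

**Lemma 2.** *Let $\pi\subseteq\pi'$ be admissible congruences.*

- *(a) If $\mathcal A$ fits $D$ and $\pi\subseteq\ker\mathcal A$, then $[v]\mapsto\delta^*(v)$ is a proper colouring of $G_\pi$.*
- *(b) If the classes of $u$ and $v$ are adjacent in $G_\pi$, then their classes are distinct and adjacent in $G_{\pi'}$.*
- *(c) Trees of $V$ that are OD are adjacent in $G_{id}$.*

*Proof.* (a) If $\delta^*(u)=\delta^*(v)$ then $\pi+uv\subseteq\ker\mathcal A$, so $\pi+uv$ is admissible by Lemma 1.

(b) The congruence $\pi'+uv$ contains $\pi+uv$. By Lemma 1 it is not admissible, and in particular it differs from $\pi'$.

(c) The automaton $D/(id+uv)$ reaches the same state on $u$ and $v$. It therefore treats $e[\![u]\!]$ and $e[\![v]\!]$ alike for every $e$, and cannot fit $D$. □

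The next definition adapts the propagation idea of [12] to trees and merge tests.

**Definition 4.** *Let $R$ be a frame and $\pi$ admissible. The step from $\pi$ to $\pi+ur$, with $u\in V$ and $r\in R$, is* forced *if $[u]$ does not meet $R$ and $r$ is the only element of $R$ for which $\pi+ur$ is admissible. $D$ is* conclusive *if, for some frame $R$, a sequence of forced steps leads from $id$ to a congruence $\pi$ all of whose classes meet $R$. We then call $D/\pi$ a* result *of $D$.*

In the terminology of [1], if RED were initialized with $R$, no merge would involve a choice. By Lemma 2(b) the result has exactly $|R|$ states. Throughout, we identify isomorphic automata.

**Lemma 3.** *If $D$ is tabular for $\mathcal A$, then $D$ is conclusive with result $\mathcal A$.*

*Proof.* By (T1) and Lemma 2(c), $R=\{r_q\mid q\in Q\}$ is a frame. Suppose we have reached $\pi\subseteq\ker\mathcal A$ and some class misses $R$. Let $u=f[u_1,\dots,u_k]$ be a smallest tree in such a class, and put $q=\delta^*(u)$ and $q_i=\delta^*(u_i)$.

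The class of each $u_i$ meets $R$, and since $\pi\subseteq\ker\mathcal A$ it does so in $r_{q_i}$. By (T2) the tree $s=f[r_{q_1},\dots,r_{q_k}]$ is in $V$, so $[s]=[u]$. By (T2) and Lemma 2(b,c), this class is adjacent to $[r_p]$ for all $p\ne q$. On the other hand, $\pi+ur_q\subseteq\ker\mathcal A$ is admissible. Hence the step to $\pi+ur_q$ is forced.

Each step lowers the number of classes. When every class meets $R$ we have $\pi=\ker\mathcal A$. The map of Lemma 1 is then a bijection on states. It covers all transitions by (T2) and all accepting states by (T3). □

RPNI visits the candidates in a fixed order. It merges each one into an earlier retained candidate if the outcome is admissible, and retains it otherwise. Trying polynomially many orders does not answer our question.

*Example 2.* Let $X_+=L=\{ax,cx,by,dy\}$, and let $X_-$ consist of all other strings of length at most 2 except $ay$ and $bx$. With $V^\circ$ this is tabular for $\mathcal A_L^\circ$, using the representatives $\varepsilon,c,d,cx$. If $a$ and $b$ are the first two of $a,b,c,d$ to be visited, RPNI merges them and wrongly accepts $ay$.

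Now take $j$ copies of $L$ over disjoint alphabets. Let $X_-$ again contain all other strings of length at most 2, apart from the $2j$ exceptions. The data remain tabular, and one-letter candidates from different copies are OD. In each copy, distribute the roles $a,b,c,d$ at random among four fixed letters. A fixed order makes the wrong merge in each copy with probability $1/6$, independently. So for any list of fewer than $(6/5)^j$ orders there is a tabular data set with $O(j^2)$ examples on which all of them fail.

## 3 Algorithm ANYORDER

### 3.1 Getting started

Write $\omega(G)$ and $\chi(G)$ for the clique number and the chromatic number of a graph $G$. We rely on two published facts about the Lovász number $\vartheta(\overline G)$ of its complement:

- $\omega(G)\le\vartheta(\overline G)\le\chi(G)$ for every graph $G$ [19, 20].
- $\vartheta(\overline G)$ can be computed to within any fixed additive error in deterministic polynomial time [21].

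```
procedure SANDWICH(G)
1   compute x within 1/4 of the Lovász number of the complement of G;
2   return the integer nearest to x.
```

Since $\omega$ and $\chi$ are integers, we have
$$\omega(G)\le \mathrm{SANDWICH}(G)\le\chi(G).\tag{1}$$
This is the only property of the procedure that we use. In the main body, $D$, $\pi$ and $n$ are global variables.

```
Input: A data set D.    Output: A DFTA, or 'resign'.
3   π := id;  n := SANDWICH(G_id);
4   while NEXTMERGE returns a pair ⟨u,v⟩
5       π := π + uv
6   if π has exactly n classes return D/π else return 'resign'.
```

### 3.2 The procedure of the main loop

```
procedure NEXTMERGE
7   build G_π;
8   for all distinct non-adjacent vertices [u],[v] of G_π do
9       if SANDWICH(G_π with the edge [u][v] added) > n return ⟨u,v⟩
10  return 'none'.
```

RPNI merges two candidates when it sees no objection. NEXTMERGE merges them only when keeping them apart would provably require more than $n$ states. In Example 2 we have $n=4$. Adding the edge $ac$ completes the clique $\{\varepsilon,a,c,d,cx\}$, so $a$ and $c$ are merged. Adding the edge $ab$ leaves the graph 4-colourable, so $a$ and $b$ are not.

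Two ingredients of this test are familiar from graph colouring. In an $n$-colouring, two vertices with an $(n-1)$-clique among their common neighbours must share a colour (see for example [22]). Recomputing $\vartheta$ on modified graphs is how Grötschel, Lovász and Schrijver treat perfect graphs [21]. Conflict graphs need not be perfect, however, and we never extract a clique from them.

### 3.3 Behaviour of ANYORDER

**Theorem 1.** *Let $D$ be any data set.*

- *(a) ANYORDER terminates in time polynomial in $m$.*
- *(b) If it returns a DFTA $\mathcal B$, then $\mathcal B$ fits $D$ and no DFTA with fewer states does. Every fitting DFTA with the same number of states is obtained from $\mathcal B$ by adding transitions and declaring further states accepting.*
- *(c) If $D$ is conclusive, its result is unique and ANYORDER returns it. In particular, if $D$ is tabular for $\mathcal A$, then ANYORDER returns $\mathcal A$.*

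We first look at what this means for some kinds of input.

- *Characteristic sets for an unknown order.* Choose the least representatives under any order, and add examples establishing (T1)–(T3). The same learner identifies the target from all such sets and their correctly labelled supersets.
- *Logs of queries.* Any correctly labelled data containing a complete table for $L$ yield $\mathcal A_L^\bullet$. It does not matter which counterexamples led to that table.
- *Test suites.* Let the examples be labelled by a total DFTA $\mathcal A$, with each state reached by some example. If ANYORDER returns $\mathcal A$, then by (b) no other total DFTA with at most as many states passes all tests. By (c), this polynomial check succeeds on every suite that is conclusive with result $\mathcal A$. It avoids the clique search on which the approach of [12] is based.

*Proof of Theorem 1.* (a) Each execution of line 5 lowers the number of classes. It keeps $\pi$ admissible because $[u]$ and $[v]$ are non-adjacent. Hence NEXTMERGE is called at most $m$ times. Each call builds $G_\pi$ by fewer than $m^2$ polynomial merge tests, and calls SANDWICH fewer than $m^2$ times on graphs with at most $m$ vertices.

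(b) By Lemma 2(a) and (1), every fitting DFTA reaches at least $\chi(G_{id})\ge n$ different states on $V$. Suppose that $\mathcal A$ fits $D$ and has exactly $n$ states. We claim that
$$\pi\subseteq\ker\mathcal A\quad\text{throughout the run.}\tag{2}$$
This is true initially. Assume it holds when NEXTMERGE returns $\langle u,v\rangle$. By Lemma 2(a), $\mathcal A$ colours $G_\pi$ properly with $n$ colours. If $\delta^*(u)\ne\delta^*(v)$, this colouring would remain proper after adding the edge $[u][v]$, and by (1) the test in line 9 would have failed. Thus $\delta^*(u)=\delta^*(v)$ and $\pi+uv\subseteq\ker\mathcal A$, which proves (2).

If $\mathcal B=D/\pi$ is returned, it fits $D$ and has $n$ states, the least possible number. For any $\mathcal A$ as above, (2) allows us to apply Lemma 1. The map $[v]\mapsto\delta^*(v)$ is onto the $n$ states of $\mathcal A$ and is therefore a bijection. This gives the second claim.

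(c) Let $R$ be a frame and let $id=\pi_0\subset\dots\subset\pi_T$ be a sequence of forced steps as in Definition 4. The result $\mathcal A=D/\pi_T$ fits $D$ and has $|R|$ states. Hence
$$|R|\le\omega(G_{id})\le n\le\chi(G_{id})\le|R|,$$
and so $n=|R|$. Let $\pi$ be the congruence with which the loop ends. By (2), $\pi\subseteq\ker\mathcal A=\pi_T$.

We show $\pi_i\subseteq\pi$ by induction on $i$, the case $i=0$ being clear. Let $\pi_i\subseteq\pi$ and $\pi_{i+1}=\pi_i+ur$. In $G_{\pi_i}$ the classes of the elements of $R$ form a clique. As the step is forced, the class of $u$ is adjacent to all of them except that of $r$. By Lemma 2(b), all these edges are also present in $G_\pi$.

Suppose that $[u]\neq[r]$ under $\pi$. These two classes are non-adjacent, because $\pi+ur\subseteq\pi_T$ is admissible. Adding the edge between them creates a clique with $n+1$ vertices. By (1), the last call of NEXTMERGE would then have returned a pair, a contradiction. Hence $[u]=[r]$ and $\pi_{i+1}\subseteq\pi$.

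We conclude that $\pi=\pi_T$, and line 6 returns $\mathcal A$. The run does not depend on $R$ or on the chosen steps, so the result is unique. The statement about tabular data follows from Lemma 3. □

### 3.4 Documenting the process

The proof uses the frame $R$, but the algorithm never sees it. One might hope to recover it afterwards, and so to justify the output by a table drawn from the data. The following lemma, proved in Appendix A.1, rules this out unless P = NP.

**Lemma 4.** *From a graph $H$ and an integer $k$ with $2\le k\le|H|$, one can compute in polynomial time a finite language $L\subseteq\{0,1\}^*$ and correctly labelled samples $X_+,X_-$ with the following properties. Let $D$ use $V^\circ$ and put $\mathcal A=\mathcal A_L^\circ$, or let $D$ use $V^\bullet$ and put $\mathcal A=\mathcal A_L^\bullet$.*

- *(a) If $H$ has a $k$-clique, then $D$ is tabular for $\mathcal A$. Moreover, the samples contain a complete table for $L$ with prefix-closed rows and suffix-closed columns.*
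- *(b) If $H$ is $(k-1)$-colourable, then some automaton with fewer states than $\mathcal A$ fits $D$.*
- *(c) From any frame with as many elements as $\mathcal A$ has states, a $k$-clique of $H$ can be read off.*

**Theorem 2.** *The following hold already for strings over a binary alphabet.*

- *(a) It is NP-complete to decide whether a data set is tabular, and also whether it is conclusive. This is so whether or not the automaton is given.*
- *(b) Unless P = NP, no polynomial algorithm finds a frame with one element per state when given $\mathcal A$ and a data set that is tabular for $\mathcal A$. This remains true if the samples are promised to contain a complete table with prefix-closed rows and suffix-closed columns.*

*Proof.* (a) For membership in NP, guess the frame and the forced steps, or guess the automaton and its representatives. By (T1) and (T2) the automaton has at most $|V|$ states and at most $|V|$ transitions.

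For hardness with a given automaton, use the pair $D,\mathcal A$ of Lemma 4. If $H$ has a $k$-clique, then $D$ is tabular for $\mathcal A$, and hence conclusive with result $\mathcal A$. Conversely, either property provides a frame as in Lemma 4(c), and hence a $k$-clique.

To dispense with the automaton, first run ANYORDER on $D$. If it returns $\mathcal A$, output $D$. By Theorem 1(c), $D$ can then be tabular or conclusive for no other automaton, so the preceding argument applies. If it does not return $\mathcal A$, then $H$ has no $k$-clique, and we output the data of Example 1. These are not conclusive: they are fitted by two smallest automata with different kernels, which parts (b) and (c) of Theorem 1 exclude for conclusive data.

(b) Run such an algorithm on $D$ and $\mathcal A$ up to its time bound, and check whether it has produced a frame of the required size. By Lemma 4(a,c), this happens exactly if $H$ has a $k$-clique. □

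### 3.5 About complexity

ANYORDER makes at most $m^3$ calls of SANDWICH. The dimension and the ranks enter only through the size $m$ of the data. It is nevertheless natural to ask whether something much simpler than $\vartheta$ could give the same guarantees.

Call a learner *reliable* if on every data set it either resigns or returns a fitting automaton with the least possible number of states. The *clique–colouring problem* for a pair $(H,k)$ is to answer yes if $\omega(H)\ge k$ and no if $\chi(H)<k$, with either answer allowed otherwise.

**Theorem 3.** *Any procedure for the clique–colouring problem can replace the Lovász number in ANYORDER. Conversely, a reliable learner that never resigns on tabular data over $\{0,1\}$ solves the clique–colouring problem with one call, on the data set of Lemma 4.*

*Proof.* For a non-empty graph $G$, the largest $k\le|G|$ for which the procedure answers yes lies between $\omega(G)$ and $\chi(G)$. It therefore satisfies (1).

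For the converse we may assume $2\le k\le|H|$. Answer yes exactly if the learner returns an automaton with as many states as $\mathcal A$. If $\omega(H)\ge k$, then $D$ is tabular for $\mathcal A$. The learner does not resign, and $\mathcal A$ is a smallest fitting automaton by Theorem 1, so we answer yes. If $\chi(H)<k$, then by Lemma 4(b) the learner resigns or returns a smaller automaton, so we answer no. □

Both problems are polynomial, so Theorem 3 is not a lower bound on running time. Its content lies in how little work the reduction does: each example is either always present, or present exactly if one particular edge of $H$ is. A reliable learner for tabular data thus contains an algorithm for the clique number of perfect graphs. That problem was first solved with the ellipsoid method [21], and the recent walk-counting algorithm [23] can be read as an iterative method for a variant of the same semidefinite program.

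## 4 Discussion

The extra condition in [1] combines two demands. The data must be organized around one system of representatives, and these must be the least in the learner's order. Example 1 shows that the first demand cannot simply be dropped, and Theorem 1 removes the second. What the order does provide is access to the table: with it the rows are found greedily, and without it they are NP-hard to find.

We make no claim that ANYORDER is fast in practice. Since its merges are valid for every fitting automaton with $n$ states, they could also be used to shrink an instance before an exact search as in [13, 14].

Two questions remain open. Theorem 3 concerns reliable learners only, and a learner that may err on inconclusive data might handle tabular data by simpler means. Furthermore, our argument depends on a deterministic automaton being a colouring of the candidates. We do not know whether a table with unknown rows also suffices for polynomial learning of residual or weighted automata.

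## References

1. Kasprzik, A.: Polynomial learning of regular multi-dimensional tree languages in different settings: A meta-algorithm / a unified perspective. Technical report 10-1, University of Trier
2. Gold, E.M.: Complexity of automaton identification from given data. Information and Control **37**(3) (1978) 302–320
3. Oncina, J., García, P.: Inferring regular languages in polynomial update time. In: Pattern Recognition and Image Analysis, World Scientific (1992) 49–61
4. Oncina, J., García, P.: Inference of recognizable tree sets. Technical report DSIC II/47/93, Valencia (1993)
5. de la Higuera, C., Oncina, J., Vidal, E.: Identification of DFA: Data-dependent versus data-independent algorithms. In: ICGI 1996. Volume 1147 of LNCS, Springer (1996)
6. Angluin, D., Fisman, D.: Constructing concise characteristic samples for acceptors of omega regular languages. arXiv:2209.09336
7. Bohn, L., Löding, C.: Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm. arXiv:2108.03735
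8. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75**(2) (1987) 87–106
9. Chow, T.S.: Testing software design modeled by finite-state machines. IEEE Transactions on Software Engineering **4**(3) (1978) 178–187
10. Berg, T., Grinchtein, O., Jonsson, B., Leucker, M., Raffelt, H., Steffen, B.: On the correspondence between conformance testing and regular inference. In: FASE 2005, Springer (2005)
11. Coste, F., Nicolas, J.: Regular inference as a graph coloring problem. In: ICML Workshop on Grammatical Inference, Automata Induction, and Language Acquisition (1997)
12. Simão, A., Petrenko, A.: Checking completeness of tests for finite state machines. IEEE Transactions on Computers **59**(8) (2010) 1023–1032
13. Heule, M., Verwer, S.: Exact DFA identification using SAT solvers. In: ICGI 2010, Springer (2010) 66–79
14. Laumen, J., Snel, L., Vaandrager, F.: An $L^\#$ based algorithm for active learning of minimal separating automata. arXiv:2605.15294
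15. Trakhtenbrot, B.A., Barzdin, Y.M.: Finite Automata: Behavior and Synthesis. North-Holland (1973)
16. Vázquez de Parga, M., García, P., López, D.: Minimal consistent DFA revisited. Theoretical Computer Science **647** (2016) 43–49
17. Zhang, C.: Minimal consistent DFA from sample strings. Acta Informatica **57** (2020) 657–670
18. Dumitru, R.C., Yoshinaka, R., Shinohara, A.: Learning deterministic finite-state machines from the prefixes of a single string is NP-complete. arXiv:2601.12621
19. Lovász, L.: On the Shannon capacity of a graph. IEEE Transactions on Information Theory **25**(1) (1979) 1–7
20. Knuth, D.E.: The sandwich theorem. Electronic Journal of Combinatorics **1** (1994) A1
21. Grötschel, M., Lovász, L., Schrijver, A.: The ellipsoid method and its consequences in combinatorial optimization. Combinatorica **1**(2) (1981) 169–197
22. Turner, J.S.: Almost all $k$-colorable graphs are easy to color. Journal of Algorithms **9**(1) (1988) 63–82
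23. Ahmadi, A.A., Kothari, P.K., Tang, Y.: A polynomial-time algorithm for coloring perfect graphs based on walk counting. arXiv:2607.09309

## A Appendix

### A.1 Hiding a clique in a table

We prove Lemma 4. Using a long run of zeros to make each colour cost many states is a device from [18]. Here we must also arrange that the target is known in advance and that any $k$-clique extends to a complete table.

**The construction.** Add isolated vertices to $H$ until its vertex set can be identified with $\{0,1\}^\ell$, for the least possible $\ell$. As $k\ge2$, this affects neither $k$-cliques nor $(k-1)$-colourability. Put $N=2^\ell$ and $t=4kN^2+1$, and fix a set $I\subseteq\{0,1\}^\ell$ of $k$ strings. Below, $x,y$ range over $I$ and $v,w$ over $\{0,1\}^\ell$. Define
$$L=\{\,x\,v\,z\,x\,w\mid x\in I,\ \ v,w\in\{0,1\}^\ell,\ \ z\in\{1,0^t\}\,\}.$$

A *core string* is a string $x\,v\,0^t\,y\,w$. It belongs to $L$ exactly if $x=y$. It is *kept* if

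- $x=y$ and $v=w$, or
- $x\ne y$ and $vw$ is an edge of $H$.

All other core strings are *withheld*. Let $U$ be the set of strings $pse$, where $p$ is a prefix of a string in $L$, $|s|\le2$, and $e$ is a suffix of a string in $L$. The examples are the strings of $U$ that are not withheld, labelled according to $L$. Since $|L|=2kN^2$, both the samples and $\mathcal A$ can be computed in polynomial time, and $\mathcal A$ fits $D$.

**The states of the target.** Suppose that $pe\in L$.

- If $|e|>2\ell$, then $e$ shows the second copy of $x$ and the last letter of $z$. It therefore determines $x$, $z$ and $|p|$. So it determines $p$ except for the letters in positions $\ell+1,\dots,2\ell$, which do not affect membership in $L$.
- If $|e|\le2\ell$, then the strings accepted after $p$ are those of length $|e|$ that agree with $e$ outside the last $\ell$ positions.

In both cases $e$ determines the state reached on $p$. Thus
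$$\text{no string is accepted from two different states of }\mathcal A_L^\bullet.\tag{3}$$
The first case also shows that the strings $xv0^h$ with $1\le h<t$ reach different states for different pairs $(x,h)$. The state belonging to $(x,h)$ is reached only by strings of that form. In particular, $\mathcal A$ has at least $k(t-1)$ states.

**Proof of (a).** Let $\{v_x\mid x\in I\}$ be a $k$-clique. Let $R_0$ be the set of prefixes of the strings $xv_x1$ and $xv_x0^{t-1}$.

The members of $R_0$ reach different states. Indeed, after $xv_x1$ exactly the strings $xw$ are accepted, and these have length $2\ell$. After any other member, some strings are accepted and all of them are longer than $2\ell$. If two such members accept a common string, they agree outside positions $\ell+1,\dots,2\ell$. They are then equal, because $x$ determines $v_x$.

Extend $R_0$ by repeatedly adding a one-letter extension that reaches a new state. This gives a prefix-closed set $R$ with exactly one string for each state of $\mathcal A_L^\bullet$. Let $S=R\cup R\{0,1\}$. We need the following fact:
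$$\text{if } s\in S \text{ is a prefix of a core string and } |s|>2\ell,\text{ then } s=xv_x0^h \text{ for some } x\in I,\ h\le t.\tag{4}$$
To see this, note that the prefix $xv$ of $s$ is in $R$ and is equivalent to $xv_x\in R$, so $v=v_x$. Furthermore, $xv_x0^t$ is equivalent to $xv_x1\in R$. It is therefore not in $R$, and no proper extension of it is in $S$.

Let $E$ be the set of suffixes of the strings $xv_x1xv_x$ and $0^{t-1}xv_x$. Each state $q$ other than the failure state is visited while reading some $xv_x1xv_x$, or while reading some $xv_x0^txv_x$ after the first zero of the run. Hence $q$ accepts some $e_q\in E$. By (3), $e_q$ distinguishes $q$ from all other states.

We claim that $se$ is an example for all $s\in S$ and $e\in E$. Only one string of $R$ is not a prefix of a string in $L$, and it is a one-letter extension of such a prefix. So $se\in U$. Suppose that $se$ is a core string, and thus has length $4\ell+t$. Strings in $E$ have length at most $2\ell+t-1$, so $|s|>2\ell$. By (4), $s=xv_x0^h$ with $h\le t$. Then $|e|\ge2\ell$, so $e$ ends in $yv_y$ for some $y\in I$. Hence $se=xv_x0^tyv_y$, which is kept because the $v_x$ form a clique.

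Thus the samples contain the complete table with rows $S$ and columns $E$. This settles the case of $V^\bullet$. For $V^\circ$, observe that every $s\in S$ reaching a state $q$ of $\mathcal A_L^\circ$ satisfies $se_q\in X_+$, and hence $s\in V^\circ$. Conditions (T1)–(T3) are then read off from the same table.

**Proof of (b).** For a proper colouring $c$ of $H$, let $L_c$ agree with $L$ outside the core strings, and let it contain $xv0^tyw$ exactly if $c(v)=c(w)$. A kept positive core string has $v=w$, and a kept negative one has $v$ adjacent to $w$. So $\mathcal A_{L_c}^\bullet$ fits $D$.

Suppose that $c$ uses at most $k-1$ colours. We count the states of $\mathcal A_{L_c}^\bullet$.

- The strings of length at most $2\ell$ reach fewer than $2N^2$ states.
- The state of $xv0^h$ with $1\le h<t$ depends only on $c(v)$ and $h$. This gives at most $(k-1)(t-1)$ states.
- The state of $xv0^ts$ with $|s|\le2\ell$ depends only on $c(v)$ and $s$. This gives fewer than $2(k-1)N^2$ states.
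- The state of $xv1s$ with $|s|\le2\ell$ depends only on $x$ and $s$. This gives fewer than $2kN^2$ states.
- All remaining strings reach the failure state.

The total is less than $(k-1)(t-1)+4kN^2=k(t-1)$, and hence less than the number of states of $\mathcal A$.

**Proof of (c).** By Lemma 2(a), a frame with as many elements as $\mathcal A$ has states contains exactly one string for each state. So for each $x\in I$ it contains a string of the form $xv_x0$.

Suppose that for some $x\ne y$ the vertices $v_x$ and $v_y$ are equal or non-adjacent. Give them the same colour, and give every other vertex a colour of its own. For this proper colouring $c$, the automaton $\mathcal A_{L_c}^\bullet$ fits $D$ and reaches the same state on $xv_x0$ and $yv_y0$. This contradicts Lemma 2(a), since these two strings are adjacent in $G_{id}$. Hence the $v_x$ form a $k$-clique of $H$. □
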